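# Exponential clustering via momentum for long-range frustration-free systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral gap forces ground-state correlations to decay exponentially when the interactions have finite range. For interactions that fall off as $r^{-\alpha}$ in $D$ dimensions the known bounds are polynomial, and for general Hamiltonians this is unavoidable.

We show that frustration-free Hamiltonians behave differently. For $\alpha>2D+1$ their gapped ground states cluster *exponentially*. For few-body terms and local observables, the decay is at least stretched-exponential for every $\alpha>D$, and this fails at $\alpha=D$.

We also determine how the correlation length depends on the gap $\gamma$. For $\alpha>2D$ its worst-case order is $\gamma^{-1/\min(2,\,\alpha-2D)}$, up to a logarithmic factor at $\alpha=2D+2$. Thus the square-root law of Gosset and Huang holds above $\alpha=2D+2$ and fails below it.

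The proofs treat frustration-freeness as interpolation in a least-squares problem, and apply the compensated momentum method MaSS of Liu and Belkin to mini-batches of interaction terms.

## 1 Introduction

A Hamiltonian $H=\sum_Z h_Z$ with $h_Z\succeq0$ is *frustration-free* if some state is annihilated by all of its terms. Examples include ferromagnets, reversible Markov chains with local moves, and moment operators of random circuits. For finite-range interactions with gap $\gamma$, Gosset and Huang [6] proved that the correlation length is $O(\gamma^{-1/2})$, against $O(\gamma^{-1})$ for general Hamiltonians. This square-root law is behind the bound $z\ge2$ on dynamical critical exponents [7].

Each of these examples has a long-range version, with couplings that decay as $r^{-\alpha}$. The proof in [6] needs bounded range and bounded degree, and the bounds available for power-law interactions decay only polynomially [8, 9]. Two questions remain. Does a gapped frustration-free system inherit the algebraic tail of its interactions? For which $\alpha$ does the square-root law survive?

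We answer both with a tool from over-parameterized learning. The energy $\sum_Z\langle w,h_Zw\rangle$ is a quadratic loss, and a frustration-free ground state is an *interpolating* minimizer. Liu and Belkin [1] showed that in this setting Nesterov momentum need not accelerate SGD, but that it does after a compensation term is added. Their method, MaSS, decouples the step size of the momentum variable from that of the iterate.

We split $H=\sum_iH_i$ into mini-batches and give batch $i$ a Poisson clock of rate $\rho_i$. Two vectors then evolve by

$$
\begin{aligned}
&\text{between rings:}&& \dot w=v-w, && \dot v=w-v,\\
&\text{when clock } i \text{ rings:}&& w\leftarrow w-\tfrac{1}{L_i}H_iw, && v\leftarrow v-\tfrac{1}{\gamma\rho_i}H_iw .
\end{aligned}\tag{1}
$$

Both jumps use the value of $w$ before the ring, and $L_i$ is the smoothness constant of the batch.

The error of (1) is exponentially small in mean square. It therefore remains exponentially small after conditioning on the event that no chain of sampled terms connects two given observables. This event need not have probability close to one, so the algebraic tail of the interactions never enters the bound. The resulting decay at distance $r$ is as follows.

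| Interaction exponent | Correlation bound | Length $\xi$ |
|---|---|---|
| $\alpha>2D+2$ | $2e^{-cr/\xi}$ | $\gamma^{-1/2}$ (optimal) |
| $2D+1<\alpha<2D+2$ | $2e^{-cr/\xi}$ | $\gamma^{-1/(\alpha-2D)}$ (optimal) |
| $2D<\alpha<2D+1$ | $2e^{-c(r/\xi)^{\alpha-2D}}$ | $\gamma^{-1/(\alpha-2D)}$ (optimal) |
| $D<\alpha\le2D$ | stretched exponential | polynomial in $1/\gamma$ |

The first three rows allow one observable of diameter up to $r$ and one arbitrary observable. The last row is for few-body terms and local observables. We use only the gap of the full Hamiltonian, and assume neither translation invariance nor a unique ground state.

Section 2 fixes notation, and Section 3 gives examples that limit what can be proved. Section 4 analyzes (1) and reduces clustering to first-passage percolation. Section 5 derives the table, and Section 6 applies it to gapless systems.

### 1.1 Related Work

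For gapped power-law Hamiltonians, Hastings and Koma [8] proved polynomial clustering with an exponent that depends on the gap. Wang and Hazzard [9] improved that exponent. For two-body terms and $\alpha>2D$ the bound is $r^{-\alpha}$ up to logarithms (see [9] and its references). Real-time dynamics has a linear light cone for $\alpha>2D+1$ [10], again with polynomial tails. The recent work [11] studies frustration-free power-law systems, and proves polynomial bounds on their response to distant perturbations. To our knowledge, no general super-polynomial clustering bound was known for this class.

For finite range, the square-root law [6] combines Chebyshev polynomials with the detectability lemma [12]. From that line of work we take the idea of absorbing terms outside a light cone into the ground state. Comparison with a Poisson growth process is familiar from Glauber dynamics [13]. Lemm and Lucia [14], building on [15], proved inverse-square finite-size gap scaling up to logarithms. Section 6 uses their divide-and-conquer scheme.

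Our Lyapunov function and step sizes are those of MaSS [1], applied batch by batch. The $H^{-1}$ potential and the statistical condition number go back to Jain et al. [2], and the Poisson-clock form is due to Even et al. [3]. Square-root sampling and term-dependent steps appear in [4, 5]. Theorem 2 is an adaptation of these results, and our contribution is its use for correlations.

The thresholds $2D$ and $2D+1$ also occur in long-range first-passage percolation [16]. Lemma 1 uses the counting method of greedy lattice animals [17]. Lemma 2 uses a decomposition into commuting layers, an idea found in [18].

## 2 Notations and Preliminaries

Let $\Lambda\subset\mathbb Z^D$ be finite, with the $\ell_\infty$ distance and a finite-dimensional Hilbert space at each site. Let $H=\sum_{\emptyset\ne Z\subset\Lambda}h_Z$, where $h_Z\succeq0$ acts on the sites of $Z$, and assume $\ker H\neq\{0\}$. Write $P$ for the projector onto $\ker H$ and $H^+$ for the pseudo-inverse. Throughout, $\gamma\in(0,1]$ is a number with $H\succeq\gamma(I-P)$.

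**Power-law decay.** We say that $H$ has exponent $\alpha$ if

$$
\sum_{Z\ni x,\ \operatorname{diam}Z\ge\ell}\|h_Z\|\le(1+\ell)^{-(\alpha-D)}\qquad\text{for all }x\in\Lambda,\ \ell\ge0.\tag{2}
$$

For $\alpha>D$ this follows, after rescaling $H$, from the usual condition $\sum_{Z\ni x,y}\|h_Z\|\le J(1+|x-y|)^{-\alpha}$. Positive constants $c,C$ may change between lines. They depend only on $D$ and $\alpha$, and on $q$ and $\sigma$ where these appear.

**Correlations.** For disjoint nonempty $X,Y\subset\Lambda$ let

$$
\operatorname{Cor}(X,Y)=\sup\,\bigl|\langle\Omega,BA\,\Omega\rangle-\langle\Omega,BPA\,\Omega\rangle\bigr|.
$$

The supremum is over unit ground states $\Omega$ and operators $A$ on $X$ and $B$ on $Y$ of norm at most one. This is the quantity bounded in [6]. For a unique ground state it is the usual connected correlation.

### 2.1 Frustration-freeness as Interpolation

Let $\mathcal K(S)$ be the common kernel of the terms $h_Z$ with $Z\cap S=\emptyset$, and let $\Pi_S$ project onto it. These subspaces contain $\ker H$ and grow with $S$. Two facts are immediate.

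- **(F1)** If $Z\cap S=\emptyset$, then $h_Z\Pi_S=\Pi_Sh_Z=0$.
- **(F2)** An operator acting on $Z$ maps $\mathcal K(S)$ into $\mathcal K(S\cup Z)$.

Fact (F1) is a local form of the automatic variance reduction in [1]: stochastic gradients vanish wherever the constraints are already met. Define

$$
\delta(X,Y)=\|\Pi_Y\Pi_X-P\|=\max_{\psi\in\mathcal K(X),\ \|\psi\|=1}\|\Pi_Y\psi-P\psi\|\le1.
$$

By (F2), $A\Omega\in\mathcal K(X)$ and $B^\dagger\Omega\in\mathcal K(Y)$. Hence $\operatorname{Cor}(X,Y)\le\delta(X,Y)$. We prove upper bounds for $\delta$ and lower bounds for $\operatorname{Cor}$.

## 3 Failure of the Square-root Law below $2D+2$

The following examples are verified in Appendix A.

**Theorem 1 (Limits on clustering).** *Let $\alpha>D$ and let $r\ge1$ be an integer. In each case below there is a two-body frustration-free Hamiltonian on qubits, with sets satisfying $d(X,Y)\ge r\ge\operatorname{diam}X$, such that:*

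1. *the exponent is $\alpha$, the gap is at least $cr^{-2}$, and $\operatorname{Cor}(X,Y)\ge1/3$;*
2. *the exponent is $\alpha$, the gap is at least $c\min(1,r^{2D-\alpha})$, and $\operatorname{Cor}(X,Y)=1$;*
3. *the exponent is $D$, the gap is $1/2$, $X$ and $Y$ are single sites, and $\operatorname{Cor}(X,Y)\ge(r+1)^{-D}$.*

For $\alpha>2D$, parts 1 and 2 give constant correlations at a distance of order $\gamma^{-1/\min(2,\alpha-2D)}$. This rules out the square-root law when $\alpha<2D+2$. For $\alpha\le2D$, part 2 shows that some further restriction on the observables is needed. Part 3 shows that super-polynomial decay requires $\alpha>D$.

**Remark 1.** It is essential that every term annihilate the ground space. Take two qubits at distance $r$ with Hamiltonian $|1\rangle\langle1|\otimes I+I\otimes|1\rangle\langle1|-\epsilon\,\sigma^x\otimes\sigma^x$, where $\epsilon=r^{-\alpha}$. The gap tends to one as $r\to\infty$, while the connected $\sigma^x$ correlation is $\epsilon/\sqrt{1+\epsilon^2}$.

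## 4 MaSS: From Convergence to Clustering

Partition the terms into finitely many batches, with sums $H_i$, and choose numbers $L_i>0$.

**Hyper-parameter selection.** Set

$$
\kappa_i=L_i/\gamma,\qquad\tilde\kappa_i=\min(1,\kappa_i),\qquad\rho_i=\sqrt{\kappa_i\tilde\kappa_i}=\min(\kappa_i,\sqrt{\kappa_i}).\tag{3}
$$

The two step sizes in (1) then have ratio $\sqrt{\kappa_i/\tilde\kappa_i}$, as in the optimal tuning of MaSS. Weak batches are sampled in proportion to their strength, and strong batches in proportion to its square root.

We run (1) with independent clocks from $w_0=v_0=\psi$, where $\|\psi\|=1$. Let $N_t$ count the rings up to time $t$.

**Theorem 2 (Convergence).** *Let $K\in\mathbb N\cup\{\infty\}$. Suppose that every value $w$ taken by the iterate before the $K$-th ring satisfies*

$$
\|H_iw\|^2\le L_i\langle w,H_iw\rangle\qquad\text{for all }i.\tag{4}
$$

*Then $\ \mathbb E\bigl[\|w_t-P\psi\|^2\,\mathbf 1\{N_t<K\}\bigr]\le2e^{-t}$ for all $t\ge0$.*

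*Proof sketch.* Use the Lyapunov function $\|w-P\psi\|^2+\gamma\langle v,H^+v\rangle$. The weight $H^+$ makes the mean jump of $v$ cancel the cross term produced by the flow. With the rates (3), the descent of $w$ pays for the variance of $v$ in each batch separately. The full proof is in Appendix B. ∎

Now suppose that all terms of batch $i$ lie in a region $Z_i$, and take $L_i\ge\|H_i\|$. Then (4) holds for every vector. Grow a cluster from $S_0=X$ as follows: when clock $i$ rings and $Z_i$ meets the cluster, add $Z_i$ to it. Let $T$ be the first time at which the cluster meets $Y$.

**Theorem 3 (Percolation bound).** *For every frustration-free $H$, every such batching and every $t\ge0$,*

$$
\delta(X,Y)^2\;\mathbb P(T>t)\le2e^{-t}.
$$

*Proof.* Start from a unit vector $\psi\in\mathcal K(X)$. We claim that $w_t,v_t\in\mathcal K(S_t)$ at all times. The flow only takes linear combinations of the two vectors. A ring whose region misses the cluster does nothing, by (F1). A ring whose region meets the cluster preserves the claim, by (F2).

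On the event $T>t$, every ring that has an effect up to time $t$ has $Z_i\cap Y=\emptyset$, and hence $\Pi_YH_i=0$. So no jump changes $\Pi_Yw$ or $\Pi_Yv$. These two vectors start equal, so the flow does not change them either. On this event, therefore,

$$
\Pi_Y\psi-P\psi=\Pi_Y(w_t-P\psi).\tag{5}
$$

The left side is deterministic. Take squared norms, integrate over the event, and apply Theorem 2 with $K=\infty$. ∎

**Remark 2.** Theorem 3 uses no geometry and holds on any interaction hypergraph. Its exponent cannot be improved. For $H=I-|\mathrm{Bell}\rangle\langle\mathrm{Bell}|$ on two qubits, with $L_1=\gamma=1$, one has $\delta=1$ and $\mathbb P(T>t)=e^{-t}$.

## 5 Mini-batching by Scale and the Three Regimes

For $\alpha>2D$, we put terms of comparable diameter $\ell$ in a common cube into one batch. Such a batch has norm $O(\ell^{2D-\alpha})$. Batching helps because the rate (3) is concave in the strength. Estimating the resulting passage time gives our main theorem, proved in Appendix C.

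**Theorem 4 (Optimal correlation length).** *Let $H$ be frustration-free with exponent $\alpha$, and let $s=\alpha-2D>0$. If $d(X,Y)\ge r\ge1$ and $\operatorname{diam}X\le kr$ with $k\ge1$, then*

$$
\delta(X,Y)\le2\exp\!\bigl(-c\,k^{-(D+1)}\,\Phi(r/\xi)\bigr),
$$

*where*

$$
\xi=\begin{cases}\gamma^{-1/\min(2,s)},&s\ne2,\\ \gamma^{-1/2}\log^{D+1}(2/\gamma),&s=2,\end{cases}
\qquad
\Phi(u)=\begin{cases}u^{\min(1,s)},&s\ne1,\\ u/\log^{D+1}(2+u),&s=1.\end{cases}
$$

The behavior in $\alpha$ splits into three regimes.

**Square-root regime: $\alpha>2D+2$.** The shortest terms set the speed of the cluster. Correlations decay exponentially on the length $\gamma^{-1/2}$, as they do for finite range.

**Long-jump regime: $2D<\alpha<2D+2$.** The relevant length is the scale $\gamma^{-1/s}$ at which a batch is as strong as the gap. The decay is still exponential when $\alpha>2D+1$. In this regime and the previous one, Theorem 1 shows that $\xi$ has the optimal order.

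**Collective regime: $D<\alpha\le2D$.** The norm of a cube's batch no longer decreases with its size. However, Theorem 2 needs (4) only along the trajectory, and after few rings the iterate is a superposition of excitations on few sites. We therefore use one batch per scale, covering the whole lattice. The proof is in Appendix D.

**Theorem 5 (All summable interactions).** *Let $H$ be frustration-free with exponent $\alpha>D$, and let each term act on at most $q$ sites. Fix $\sigma\in(0,2)$ with $\sigma\le\alpha-D$. If $|X|\le q$ and $d(X,Y)\ge r\ge1$, then*

$$
\delta(X,Y)\le2\exp\!\bigl(-c\,(\gamma^2r^\sigma)^{1/(\sigma+2)}\bigr).
$$

**Remark 3.** The matching example in the long-jump regime uses extended observables and a degenerate ground space. A shorter length may hold for single-site observables. We also do not know whether the stretching exponents for $\alpha\le2D+1$, or the two borderline logarithms, are optimal.

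## 6 Consequences for Gapless Systems

Our bounds extend the estimate $z\ge2$ of [7] to long-range interactions.

**Corollary 1 (Dynamical exponent).** *Consider frustration-free Hamiltonians of exponent $\alpha$, with sets $X$ of bounded diameter and $d(X,Y)=r\to\infty$. Suppose that $\operatorname{Cor}(X,Y)\ge r^{-p}$ for a fixed $p$.*

1. *If $\alpha>2D+2$, the gap is $O(r^{-2}\log^2r)$.*
2. *If $2D<\alpha\le2D+2$, the gap is at most $r^{-(\alpha-2D)}(\log r)^{O(1)}$.*
3. *Under the assumptions of Theorem 5, the gap is $O(r^{-\sigma/2}\log^2r)$.*

*Proof.* Apply Theorem 4 or 5 with $\gamma$ equal to the smaller of the gap and one. The exponent in the bound must be $O(\log r)$. Solving for $\gamma$ gives the claims. ∎

There is also a statement that makes no assumption on correlations. Consider terms on $\mathbb Z^D$ satisfying (2), such that $H_B=\sum_{Z\subset B}h_Z$ is frustration-free for every box $B$. Let $P_B$ be its ground projector. Let $\gamma(\ell)$ be the largest $g\in[0,1]$ such that $H_B\succeq g(I-P_B)$ for all boxes with at most $\ell$ sites per side.

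**Theorem 6 (Finite-size gap scaling).** *Let $\alpha>2D$, $\alpha\ne2D+2$, and $z=\min(2,\alpha-2D)$. Then either $\inf_\ell\gamma(\ell)>0$ or $\liminf_{\ell\to\infty}\ell^z\gamma(\ell)<\infty$.*

The proof is in Appendix E.

## A Proof of Theorem 1

Let $E_{xy}=(I-\mathrm{SWAP}_{xy})/2$. Write $|0_S\rangle$ for the all-zero state on $S$, and $|W_S\rangle$ for the uniform superposition of basis states on $S$ with a single one. In parts 1 and 3 the ground space is the symmetric subspace. There we take

$$\Omega=|0_\Lambda\rangle,\qquad A=|W_X\rangle\langle0_X|,\qquad B=|0_Y\rangle\langle W_Y|.$$

Then $\langle\Omega,BA\Omega\rangle=0$ and $\langle\Omega,BPA\Omega\rangle=\sqrt{|X||Y|}/|\Lambda|$.

*Part 1.* On a line of $3r$ sites take $H=c\sum_xE_{x,x+1}$, with $c$ small enough for (2). Its gap is $c(1-\cos(\pi/(3r)))$ by [19]. Let $X$ and $Y$ be the first and the last $r$ sites.

*Part 2.* Let $X=\{1,\dots,r\}^D$, $Y=X+(2r-1)e_1$ and $\Lambda=X\cup Y$. For each pair of sites let $h_{xy}$ be $c|x-y|^{-\alpha}$ times the projector onto unequal bits. Then (2) holds for small $c$.

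The Hamiltonian is diagonal, and its kernel is spanned by the two constant strings. A string that is not constant on $X$, or not constant on $Y$, has energy at least $c$. The two remaining strings have energy at least $cr^{2D}(3r)^{-\alpha}$.

Let $\Omega$ be the equal superposition of the constant strings. Let $A$ flip all bits of $X$ and let $B$ flip all bits of $Y$. Then $BA\Omega=\Omega$ and $PA\Omega=0$.

*Part 3.* On a cube of $n=(r+1)^D$ sites take $H=n^{-1}\sum_{\{x,y\}}E_{xy}$. It satisfies (2) with exponent $D$. On states of total spin $j$ it equals $\bigl(\frac n2(\frac n2+1)-j(j+1)\bigr)/(2n)$, so its gap is $1/2$. Let $X$ and $Y$ be opposite corners. ∎

## B Proof of Theorem 2

Since $H_iP=PH_i=0$, we have $Pw_t=Pv_t=P\psi$. Subtracting $P\psi$ from both vectors preserves (1) and (4). We may therefore assume $w,v\perp\ker H$. Put

$$F=\|w\|^2+\gamma\|v\|_{H^+}^2,\qquad\text{where }\|v\|_{H^+}^2=\langle v,H^+v\rangle .$$

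As $\gamma H^+\preceq I$, the initial value satisfies $F_0\le2$.

*The flow.* We have $2\operatorname{Re}\langle v,H^+(w-v)\rangle\le\|w\|_{H^+}^2-\|v\|_{H^+}^2$. Hence, between rings,

$$
\dot F\le2\operatorname{Re}\langle w,v\rangle-2\|w\|^2+\gamma\|w\|_{H^+}^2-\gamma\|v\|_{H^+}^2\le2\operatorname{Re}\langle w,v\rangle-F.\tag{6}
$$

*The jumps.* Let $e_i=\langle w,H_iw\rangle$. From $0\preceq H_i\preceq H$ we get $H_i^{1/2}H^+H_i^{1/2}\preceq I$, so $\|H_iw\|_{H^+}^2\le e_i$. By (4), also $\|H_iw\|_{H^+}^2\le\|H_iw\|^2/\gamma\le\kappa_ie_i$. Together these give $\|H_iw\|_{H^+}^2\le\tilde\kappa_ie_i$.

By (4) again, a ring of clock $i$ changes $\|w\|^2$ by at most $-e_i/L_i$. It thus changes $F$ by at most

$$
-\frac{e_i}{L_i}-\frac2{\rho_i}\operatorname{Re}\langle H^+v,H_iw\rangle+\frac{\tilde\kappa_ie_i}{\gamma\rho_i^2}.
$$

The first and last terms cancel by (3). Multiplying by $\rho_i$ and summing over $i$ leaves $-2\operatorname{Re}\langle H^+v,Hw\rangle=-2\operatorname{Re}\langle v,w\rangle$.

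Adding (6), the generator $\mathcal A$ of the process satisfies $\mathcal AF\le-F$ before the time $\tau$ of the $K$-th ring. On $[0,t]$ the vectors grow at most exponentially in the Poisson variable $N_t$, so all quantities are integrable. Dynkin's formula gives $\mathbb E[e^{t\wedge\tau}F_{t\wedge\tau}]\le2$. Restricting to the event $\{\tau>t\}=\{N_t<K\}$ proves the theorem. ∎

## C Proof of Theorem 4

A *cube of scale* $j\ge0$ is a set $a+[0,2^{j+1}]^D$ with corner $a\in2^j\mathbb Z^D$. For each term take the least $j\ge0$ with $\operatorname{diam}Z\le2^j$, and assign the term to one cube of scale $j$ that contains $Z$. The terms assigned to a cube form a batch.

Summing (2) over the sites of the cube shows that this batch has norm at most $L_j=C2^{-js}$. With $\ell_*=\gamma^{-1/s}\ge1$, its rate satisfies

$$
\rho_j\le C\min\{(\ell_*/2^j)^{s},\,(\ell_*/2^j)^{s/2}\}.\tag{7}
$$

**Lemma 1.** *Let $b_j=\rho_j\min(1,2^j/r)$. Then $\ \mathbb P(T\le t)\le Ck\sum_{j\ge0}(tb_j)^{1/(D+1)}$.*

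*Proof.* A *chain* is a sequence of rings at increasing times in $[0,t]$, such that the first cube meets $X$ and each later cube meets the previous one. By induction over rings, each point of $S_t\setminus X$ lies in the last cube of a chain.

Call a chain *short* if the diameters of its cubes, excluding the last, sum to less than $r$. Let $M_j$ be the largest number of scale-$j$ rings in a short chain. If $T\le t$, some chain has total diameter at least $r$. Stopping it when the total first reaches $r$ gives a short chain. Hence

$$
T\le t\quad\Longrightarrow\quad\sum_j\min(1,2^{j+1}/r)\,M_j\ge1.\tag{8}
$$

Fix $j$, and put $\ell=2^j$ and $R=\max(1,r/\ell)$. Then $\rho_j=Rb_j$ and $M_j\le1+r/(2\ell)\le2R$.

Let $1\le n\le2R$ and suppose $M_j\ge n$. In each cube of a witnessing chain choose a point shared with the previous cube, or with $X$ for the first cube. Starting from a fixed $a_0\in X$, the path through these points has length at most $kr+r\le2kr$. The corners $a_1,\dots,a_n$ of the first $n$ scale-$j$ cubes therefore satisfy

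$$
\sum_{p=1}^n|a_p-a_{p-1}|\le2kr+4\ell n=:n/\lambda .
$$

Here $4\le(\lambda\ell)^{-1}\le10kR/n$. The number of such corner sequences is at most

$$
e^n\Bigl(\sup_x\sum_{a\in\ell\mathbb Z^D}e^{-\lambda|a-x|}\Bigr)^n\le\bigl(C(\lambda\ell)^{-D}\bigr)^n\le\bigl(C(kR/n)^D\bigr)^n .
$$

For a given sequence of cubes, repetitions allowed, the expected number of increasing tuples of ring times is at most $(\rho_jt)^n/n!\le(eRb_jt/n)^n$. A union bound gives

$$
\mathbb P(M_j\ge n)\le(n_*/n)^{(D+1)n},\qquad n_*=CkR\,(tb_j)^{1/(D+1)} .
$$

Thus $\mathbb EM_j\le\sum_{n\ge1}\min\{1,(n_*/n)^2\}\le3n_*$. The coefficient of $M_j$ in (8) is at most $2/R$, so Markov's inequality proves the lemma. ∎

Let $\Sigma=\sum_jb_j^{1/(D+1)}$ and take $t=c(k\Sigma)^{-(D+1)}$. Lemma 1 gives $\mathbb P(T>t)\ge1/2$, and Theorem 3 then gives $\delta(X,Y)\le2e^{-t/2}$. It remains to show that $\Sigma^{D+1}\le C/\Phi(r/\xi)$. We use (7) in four cases.

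*Case $s>2$.* Here $b_j\le C\gamma^{-1/2}r^{-1}2^{-j(s/2-1)}$. The series is geometric, so $\Sigma^{D+1}\le C\gamma^{-1/2}/r$.

*Case $1<s\le2$.* With $x=2^j/\ell_*$ we have $b_j\le C(\ell_*/r)\min(x^{1-s},x^{1-s/2})$. For $s<2$ this decays geometrically on both sides of $x=1$, so $\Sigma^{D+1}\le C\ell_*/r$. For $s=2$ there are $O(\log(2/\gamma))$ scales with $x\le1$, each with $b_j\le C\ell_*/r$. This costs the factor $\log^{D+1}(2/\gamma)$.

*Case $s=1$.* Here $b_j\le C(\ell_*/r)\min\{(2^j/\ell_*)^{1/2},\,1,\,r/2^j\}$. The minimum decays geometrically outside the $O(\log(2+r/\ell_*))$ scales with $\ell_*\le2^j\le r$. Hence $\Sigma^{D+1}\le C(\ell_*/r)\log^{D+1}(2+r/\ell_*)$.

*Case $0<s<1$.* With $x=2^j/r$ we have $b_j\le C(\ell_*/r)^s\min(x^{1-s},x^{-s})$. Hence $\Sigma^{D+1}\le C(\ell_*/r)^s$. ∎

## D Proof of Theorem 5

Let $\mathcal V_n$ be the span of all $\mathcal K(S)$ with $|S|\le n$. By (F2), any sum of terms maps $\mathcal V_n$ into $\mathcal V_{n+q}$. On $\mathcal V_n$, even an extensive batch has a smoothness constant independent of the volume.

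**Lemma 2.** *Let $G$ be the sum of a family of terms for which $\sum_{Z\ni x}\|h_Z\|\le g$ at every site $x$. Then $\|Gw\|^2\le qgn\,\langle w,Gw\rangle$ for all $w\in\mathcal V_n$.*

*Proof.* Give each nonzero term an independent exponential variable of rate $\|h_Z\|$. Select $Z$ if its variable is the smallest among the sets of the family that meet $Z$. The selected sets are disjoint, and $Z$ is selected with probability at least $\|h_Z\|/(qg)$. Thin the selection independently so that this probability is exact.

Let $\tilde G$ be the sum of $h_Z/\|h_Z\|$ over the selected sets, so that $G=qg\,\mathbb E\tilde G$. The summands of $\tilde G$ commute and have spectrum in $[0,1]$. If $|S|\le n$, all but at most $n$ of them annihilate $\mathcal K(S)$. So $\mathcal K(S)$ lies in the spectral subspace $\{\tilde G\le n\}$, and therefore so does $\mathcal V_n$. By Jensen's inequality,

$$
\|Gw\|^2\le(qg)^2\,\mathbb E\|\tilde Gw\|^2\le(qg)^2n\,\mathbb E\langle w,\tilde Gw\rangle=qgn\,\langle w,Gw\rangle.\qquad∎
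$$

Put $u=(\gamma^2r^\sigma)^{1/(\sigma+2)}$, so that $(u/\gamma)^{2/\sigma}=r/u$. Since $\delta\le1$, we may assume $u\ge1$. Let $K=\lceil u^2/\gamma\rceil$ and $\kappa=4q^2K/\gamma\le8q^2(u/\gamma)^2$.

*Batches.* Let $H_0$ collect the terms of diameter at most one. For $j\ge1$, let $H_j$ collect those with diameter in $(2^{j-1},2^j]$. By (2), Lemma 2 applies to $H_j$ with $g=4\cdot2^{-j\sigma}$.

Start (1) from a unit vector $\psi\in\mathcal K(X)$. Before the $K$-th ring both vectors lie in $\mathcal V_{qK}$. Hence (4) holds with $L_j=\gamma\kappa2^{-j\sigma}$, and the rates are

$$\rho_j=\min(\kappa2^{-j\sigma},\ \sqrt\kappa\,2^{-j\sigma/2}).$$

*A good event.* Call batch $j$ *long* if $2^j>C_0\kappa^{1/\sigma}$. Choose the constant $C_0$ so that the long batches have total rate at most $1/2$. Since $0<\sigma<2$, geometric summation over the other batches gives

$$
\sum_j\rho_j\le C\sqrt\kappa\le CK/u,\qquad\sum_j2^j\rho_j\le C\kappa^{1/\sigma}\le Cr/u .
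$$

Take $t=cu$ with $c$ small. By Markov's inequality, with probability at least $1/2$ these batches ring fewer than $K$ times in $[0,t]$, and the lengths $2^j$ of their rings sum to less than $r$. Independently, no long batch rings with probability at least $e^{-t/2}$. Let $\mathcal E$ be the intersection of these two events.

*Conclusion.* Suppose $w,v\in\mathcal K(S)$. By (F1), only terms meeting $S$ contribute to $H_jw$. These terms lie in the $2^j$-neighborhood $S'$ of $S$. By (F2), both vectors lie in $\mathcal K(S')$ after the ring.

On $\mathcal E$, the successive neighborhoods of $X$ never meet $Y$. So $\Pi_Y$ annihilates every jump, and (5) holds. Since $\mathcal E\subset\{N_t<K\}$, Theorem 2 yields

$$
\tfrac12e^{-t/2}\,\|\Pi_Y\psi-P\psi\|^2\le2e^{-t}.
$$

Hence $\delta(X,Y)\le2e^{-t/4}$. ∎

## E Proof of Theorem 6

Assume $\ell^z\gamma(\ell)\to\infty$. In particular, $\gamma(\ell)>0$ for every $\ell$. We show that these numbers are bounded away from zero.

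Let $m\ge1$ be an integer and $\ell\ge4m$. Consider a box $B$ with all sides at most $3\ell/2$, whose first side is $\{1,\dots,n\}$ with $n>\ell$. Put $b=\lfloor\ell/(4m)\rfloor$. For $p=1,\dots,m$ define

$$
U_p=\{x\in B:x_1\le\lceil\ell/2\rceil+pb\},\qquad V_p=\{x\in B:x_1>\lceil\ell/2\rceil+(p-1)b\}.
$$

Both boxes have first side at most $\ell$. The overlaps $U_p\cap V_p$ are disjoint, so

$$
\sum_{p=1}^m(H_{U_p}+H_{V_p})\preceq(m+1)H_B.\tag{9}
$$

Apply Theorem 4 to $H_B$ with $X=B\setminus U_p$, $Y=B\setminus V_p$, $r=b+1$, $k=6m$ and gap $\gamma(3\ell/2)$. Put $u=\ell\,\gamma(3\ell/2)^{1/z}/(4m)$ and $\beta=\min(\alpha-2D,1/2)$. Whenever $u\ge1$, we obtain

$$
\|P_{V_p}P_{U_p}-P_B\|\le\epsilon:=2\exp(-c\,m^{-(D+1)}u^\beta).
$$

Any two projectors satisfy $\|P'+P''\|\le1+\|P'P''\|$. Applied to $P_{U_p}-P_B$ and $P_{V_p}-P_B$, this gives

$$(I-P_{U_p})+(I-P_{V_p})\succeq(1-\epsilon)(I-P_B).$$

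By (9), the gap of $H_B$ is at least $\frac m{m+1}(1-\epsilon)$ times the least gap among the boxes $U_p$ and $V_p$. Repeating this in each coordinate direction shows that, when $u\ge1$ and $\epsilon<1$,

$$
\gamma(3\ell/2)\ge\Bigl(\frac m{m+1}(1-\epsilon)\Bigr)^D\gamma(\ell).\tag{10}
$$

We use (10) twice along the sequence $\ell=(3/2)^i$. First fix $m$ with $(m/(m+1))^D>(3/2)^{-z/2}$. By assumption $u\to\infty$, so $\epsilon\to0$, and (10) gives $\gamma(\ell)=\Omega(\ell^{-z/2})$.

Next take $m=\lceil\ell^\eta\rceil$ with $\eta>0$ small. Now $u=\Omega(\ell^{1/2-\eta})$, so both $1/m$ and $\epsilon$ are summable along the sequence. From some index on, the product of the factors in (10) is therefore positive. As $\gamma(\ell)$ is non-increasing, $\inf_\ell\gamma(\ell)>0$. ∎
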